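# Spectral estimation on a cut sphere when the spectrum decays exponentially

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately the power spectrum of a Gaussian isotropic signal can be estimated from a region $R$ of the sphere, when the spectrum is known only to lie below an envelope such as $(l+1)^\alpha e^{-2\tau l}$. The region is fixed and has Lipschitz boundary, the noise is white with known power $N=e^{-2\Lambda}$, and we let $N\to0$ with $l/\Lambda\to\nu>0$. The answer is governed by a function $\rho$ of position and direction, the normal derivative of the relative extremal function of $R$ in a complex neighborhood of the sphere. We prove that wave packets of degree $\nu\Lambda$ are recovered where $\rho>\nu$, even outside $R$, and are lost where $\rho<\nu$. For all but countably many $\nu$, this gives the limiting Fisher matrix and the exact asymptotic minimax risk for a single spectral value.

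There are three sharp thresholds, $0<\nu_1\le\nu_2\le\nu_3\le1/\tau$. Below $\nu_1$ the region, however small, gives the whole-sphere variance. Below $\nu_2$ single degrees can be estimated with a finite variance penalty, whereas above it no estimator asymptotically improves on a constant guess. Suitable averages over degrees remain estimable up to $\nu_3$. For the polar gap of satellite geodesy we find $\nu_1$ in closed form.

## 1 INTRODUCTION

Gravitational and magnetic fields are measured above their sources, and often over only part of a planet. Upward continuation from radius $r_0$ to radius $r_1$ multiplies the power at degree $l$ by a constant times $e^{-2\tau l}$, where $\tau=\ln(r_1/r_0)$. The analyst therefore faces both incomplete coverage and a spectrum spanning many orders of magnitude.

The usual error estimates on a cut sphere assume a slowly varying spectrum. They include the rule that the variance is inflated by the reciprocal of the sky fraction (e.g., Knox 1995; Tegmark 1997; Hivon et al. 2002). Dahlen & Simons (2008) compared the periodogram, maximum likelihood and the multitaper method (Wieczorek & Simons 2007) in this *moderately colored* approximation. They found degree-by-degree inversion to be feasible only with nearly complete coverage. Marceca, Romero & Speckbacher (2026) have since proved minimax rates, up to logarithms in one regime, for bounded spectra whose increments decay like a power of $l$. For their roughest classes the rate depends on whether the region contains every angular separation. Those error bounds are powers of $l$, and so do not control the relative error of an exponentially small spectral value.

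In this paper we solve the exponential problem in the small-noise limit. Theorem 1 identifies the part of the signal that the data determine, by position, direction and degree. It may be viewed as an exact asymptotic form of the "degree strength" maps of planetary geodesy (Konopliv et al. 1999). Theorem 2 gives the Fisher matrix, Theorem 3 the minimax risk and its thresholds, and Theorem 4 explicit formulas for caps and for the polar gap (Simons & Dahlen 2006).

That analytic functions can be extrapolated from noisy data is well known (e.g., Demanet & Townsend 2019). In several complex variables, the total number of recoverable modes is given by a relative capacity. This is the solution of Kolmogorov's width problem by Zakharyuta and Nivoche (see Nivoche 2004; Bandtlow & Nivoche 2022). It does not say which modes are recovered, and that is what spectral estimation requires. The closest localized result known to us is due to Finski (2025). He describes the logarithm of a Toeplitz operator on a projective manifold by the initial speed of a Mabuchi geodesic, which plays a role similar to that of $\rho$. His operators act on sections of one degree at a time, whereas ours couples all degrees. Our proofs do not use these theorems.

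## 2 PRELIMINARIES

Let $\Omega$ be the unit sphere. The region $R$, of area $A$, is the closure of a non-empty open set with Lipschitz boundary, and need not be connected. We write $D$ for multiplication by its indicator, $P_l$ for the projector onto degree $l$, $(\cdot,\cdot)$ for the $L^2$ inner product, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Constants $C,c>0$ may change from line to line. A quantity is *negligible* if it is $O(\Lambda^{-M})$ for every $M$. We abbreviate plurisubharmonic to psh; for the basic properties of such functions see Klimek (1991).

### 2.1 Frames and null vectors

A *frame* $\zeta=(\mathbf r,\mathbf e)$ is a point of $\Omega$ with a unit tangent vector. The set $G$ of frames is a copy of the rotation group. It has an invariant probability measure $d\zeta$, and $|U|$ denotes the measure of $U\subset G$. Let $\zeta_\theta$ be the frame reached by travelling a distance $\theta$ along the great circle of $\zeta$. This motion multiplies the null vector $\mathbf a=\mathbf r+i\mathbf e$ by $e^{-i\theta}$. Put
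$$q(\zeta,\zeta')=\tfrac12\,\mathbf a\cdot\bar{\mathbf a}',\qquad\text{so that}\qquad 1-\operatorname{Re}q=\tfrac14|\mathbf a-\mathbf a'|^2,\qquad q(\zeta_\theta,\zeta')=e^{-i\theta}q(\zeta,\zeta').\tag{1}$$
Here $|q|=\cos^2(\phi/2)$, where $\phi$ is the angle between the poles of the two oriented great circles. Thus $|q|$ is uniformly distributed on $[0,1]$, and $|q|=1$ exactly when $\zeta=\zeta'_\theta$ for some $\theta$.

Regard a spherical harmonic $Y$ of degree $l$ as a homogeneous harmonic polynomial. Following Bargmann & Todorov (1977), evaluate it on null vectors:
$$(WY)(\zeta)=n_l\,Y(\mathbf a/2),\qquad n_l^2=4\pi^{3/2}\,\Gamma(l+1)/\Gamma(l+\tfrac12).\tag{2}$$
By Schur's lemma this is a multiple of an isometry on each degree, and a sectoral harmonic shows that the multiple is one. Since $WY(\zeta_\theta)=e^{-il\theta}WY(\zeta)$, different degrees remain orthogonal. Hence $W:L^2(\Omega)\to L^2(G)$ is an isometry. Rotation about the pole of $\zeta$ shows that evaluation at $\zeta$ is represented by a sectoral harmonic, which gives
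$$(WP_lf)(\zeta)=(f,b_{l,\zeta}),\qquad b_{l,\zeta}(\mathbf r')=\frac{2l+1}{n_l}(\bar{\mathbf a}\cdot\mathbf r')^l,\qquad WP_lW^*\ \text{has kernel}\ (2l+1)q^l.\tag{3}$$

### 2.2 The complex sphere

Every point of $X=\{\mathbf z\in\mathbb C^3:\mathbf z\cdot\mathbf z=1\}$ has the form
$$\mathbf z(\zeta,y)=\mathbf r\cosh y+i\mathbf e\sinh y=\tfrac12(e^y\mathbf a+e^{-y}\bar{\mathbf a}),\qquad y\ge0,$$
uniquely if $y>0$. The set $X_\tau=\{y<\tau\}$ is the *Grauert tube* (e.g., Guillemin & Stenzel 1991). It is the intersection of $X$ with a ball, and hence is Stein. With $\psi=\theta+iy$ we have $\mathbf z(\zeta_\theta,y)=\mathbf r\cos\psi+\mathbf e\sin\psi$, so each great circle extends to a holomorphic curve. Also,
$$\bar{\mathbf a}\cdot\mathbf z(\zeta',y)=2\sinh y\;q(\zeta',\zeta)+e^{-y}\,\bar{\mathbf a}\cdot\mathbf r',\qquad|\bar{\mathbf a}\cdot\mathbf r'|\le1.\tag{4}$$
It follows that $y=\max_\zeta\ln|\bar{\mathbf a}\cdot\mathbf z|$, which is psh. Since $Y=\int(WY)(\zeta)\,b_{l,\zeta}\,d\zeta$, it also follows that
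$$|Y(\mathbf z)|\le(2l+1)\,e^{ly}\,\|Y\|.\tag{5}$$

Conversely, if $f$ is holomorphic in a tube of radius greater than $y$, then
$$(WP_lf)(\zeta)=(2l+1)\,n_l\,e^{-ly}\int_G f(\mathbf z(\zeta',y))\,q(\zeta,\zeta')^l\,d\zeta'.\tag{6}$$
To see this, note that $P_l$ is an average of rotations against a character. It therefore acts on holomorphic functions in the tube, and by Schur orthogonality it does not change the integral. We may thus take $f=Y$ of degree $l$. In the expansion of $Y(\frac12e^y\mathbf a'+\frac12e^{-y}\bar{\mathbf a}')$, only the term $e^{ly}Y(\mathbf a'/2)$ varies as $e^{-il\theta}$ along great circles, and eq. (3) finishes the calculation.

We also use the $L^2$ theorem of Hörmander (1965), in its form for Stein manifolds (Demailly 1982). If $v$ is bounded and psh on $X_{\tau'}$, and $\vartheta$ is a square-integrable $\bar\partial$-closed $(0,1)$-form there, then $\bar\partial g=\vartheta$ has a solution with
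$$\int_{X_{\tau'}}|g|^2e^{-v}\le C\int_{X_{\tau'}}|\vartheta|^2e^{-v},\tag{7}$$
where $C$ depends only on $\tau'$. This is the theorem for $(2,1)$-forms with weight $v+|\mathbf z|^2$, combined with the fact that $X$ carries a nowhere vanishing holomorphic 2-form.

### 2.3 Data and resolution operator

Fix $\tau>0$ and an *envelope*
$$S_l=\sigma(l)\,e^{-2\tau l},\qquad\sigma>0,\qquad|\sigma^{(j)}(t)|\le C_j(1+t)^{-j}\sigma(t)\quad(t\ge0,\ j\ge1).\tag{8}$$
Power laws $\sigma(t)=c(1+t)^\alpha$ qualify. In general $\sigma$ and $1/\sigma$ grow at most polynomially.

The signal $s$ is a real, zero-mean, isotropic Gaussian field with spectrum $x_lS_l$. The numbers $x_l\in[0,1]$ are unknown, and no smoothness in $l$ is assumed. We observe $d=s+n$ on $R$, where $n$ is independent Gaussian white noise of known power $N=e^{-2\Lambda}$.

Let $\mathsf S=\sum S_lP_l$. Let $\mathsf C_x$ be the data covariance on $L^2(R)$, and $\mathsf C=D\mathsf SD+N$ its value at $x\equiv1$. Define
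$$T=N^{-1}\mathsf S^{1/2}D\,\mathsf S^{1/2},\qquad E=(1+T)^{-1},\qquad Q=1-E=\mathsf S^{1/2}D\,\mathsf C^{-1}D\,\mathsf S^{1/2}.\tag{9}$$
The Wiener estimate of the whitened signal $\xi=\mathsf S^{-1/2}s$ is $\hat\xi=\mathsf S^{1/2}D\,\mathsf C^{-1}d$. It equals $Q\xi$ plus independent noise of covariance $QE$, so $Q$ is the *resolution operator*. For every admissible $x$,
$$\operatorname{cov}(\hat\xi-\xi)\le E^2+QE=E.\tag{10}$$
We shall study $E$ and $Q$ through the elementary identities
$$(Ep,p)=\sup\{|(\xi,p)|^2:\|\xi\|^2+(T\xi,\xi)\le1\},\qquad(Qp,p)=\min_\xi\{\|p-\xi\|^2+(T\xi,\xi)\},\tag{11}$$
in which $\xi$ now ranges over complex $L^2(\Omega)$.

## 3 STATEMENT OF THE PROBLEM

A *window* is a fixed, real, even, non-zero sequence $(w_j)_{j\in\mathbb Z}$ whose Fourier series $\tilde w(\theta)=\sum w_je^{ij\theta}$ is smooth. We seek the minimax risk
$$\mathcal R_l(w)=\inf_{\hat x}\ \sup_{0\le x_k\le1}\Big\langle\Big(\hat x-\sum_{k\ge0}w_{k-l}\,x_k\Big)^2\Big\rangle\qquad\text{as}\quad N\to0,\quad l/\Lambda\to\nu\in(0,\infty).\tag{12}$$
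Angle brackets denote expectation, and the infimum is over all estimators, quadratic or not. The case $\tilde w\equiv1$ is the estimation of a single spectral value, in units of $S_l$; we then write $\mathcal R_l$.

If $R=\Omega$, then $Q=\sum S_l(S_l+N)^{-1}P_l$ retains the degrees below $\Lambda/\tau$. For $\nu<1/\tau$ the usual estimate of $x_l$ has worst-case variance asymptotic to $2/(2l+1)$, the cosmic variance.

If $R\ne\Omega$, a fixed taper $g\ne0$ supported in $R$ is inadequate. The monopole alone contributes $x_0S_0\|P_lg\|^2/[4\pi(2l+1)]$ to the mean tapered power at degree $l$. If this decayed exponentially, eq. (5) would make $g$ analytic, and hence zero. So for $x_0>0$ the leakage exceeds $S_l$ by a factor $e^{2\tau l-o(l)}$ along a sequence of degrees.

## 4 CUT-SPHERE DATA: THE RESOLVED REGION

### 4.1 The extremal function

Let $\mathcal V$ be the family of psh functions on $X_\tau$ that are $\le0$ everywhere and $\le-1$ on $R$. The *relative extremal function* and its difference quotients at the boundary of the tube are
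$$u=\sup_{v\in\mathcal V}v,\qquad\rho_\delta(\zeta)=-\delta^{-1}u(\mathbf z(\zeta,\tau-\delta)).\tag{13}$$

**Lemma 1.** *The function $u$ is psh, equals $-1$ on $R$, and satisfies*
$$y/\tau-1\le u\le u_0\,(y/\tau-1),\qquad\text{where}\quad u_0=-\max_\Omega u>0.\tag{14}$$
*As $\delta\to0$, $\rho_\delta$ converges uniformly to a continuous function $\rho$ on $G$, with $u_0/\tau\le\rho\le1/\tau$.*

*Proof.* Every point of $R$ is a vertex of a small coordinate parallelogram contained in $R$. There are therefore holomorphic coordinates $(t_1,t_2)$ centered at that point, ranging over the unit bidisc, in which $[0,1)^2\subset R$. Let $\varpi(t)$ be the harmonic measure of the slit $[0,1)$ in the unit disc; it tends to one as $t\to0$. The maximum principle in each variable gives $v\le-\varpi(t_1)\varpi(t_2)$ for all $v\in\mathcal V$. Hence the upper semicontinuous regularization of $u$ belongs to $\mathcal V$, and so equals $u$.

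The lower bound in eq. (14) holds because $y/\tau-1\in\mathcal V$. The maximum principle gives $u<0$, so $u_0>0$. Applied to the annulus $0<y<\tau$ of each complexified great circle, it gives the upper bound.

Given $\varepsilon\in(0,1)$, the open set $\{u<-1+\varepsilon\}$ contains $OR$ for every rotation $O$ near the identity. Then $(u\circ O)/(1-\varepsilon)\in\mathcal V$, so $u\circ O\le(1-\varepsilon)u$. The same holds for $O^{-1}$. Rotations act transitively on $G$, so the bounded family $\rho_\delta$ is equicontinuous.

Finally, take a smooth periodic $\phi\ge0$ and put $m(y)=\int_0^{2\pi}u(\mathbf z(\zeta_\theta,y))\,\phi(\theta)\,d\theta$. Since $u$ is subharmonic in $\theta+iy$ and $|u|\le1$, mollification and integration by parts show that $m(y)+\frac12y^2\int|\phi''|$ is convex. Also $m(y)\to0$ as $y\to\tau$, so $m(\tau-\delta)/\delta$ has a limit. Any two uniform subsequential limits of $\rho_\delta$ thus have the same integral against every $\phi$ along every great circle, and they coincide. ∎

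The function $\rho$ depends only on $R$ and $\tau$. It increases with $R$, and equals $1/\tau$ when $R=\Omega$. We put
$$\nu_1=\min\rho,\qquad\nu_3=\max\rho.$$

### 4.2 Wave packets

Let $0<\nu_-<\nu_+$, and let $\beta$ be real and smooth, with compact support in $(\nu_-,\nu_+)$. Define
$$B=\sum_l\beta(l/\Lambda)P_l,\qquad p_\zeta=\sum_l\beta(l/\Lambda)\,b_{l,\zeta},\qquad\text{so that}\quad(WB\xi)(\zeta)=(\xi,p_\zeta).\tag{15}$$
The packet $p_\zeta$ is concentrated near $\mathbf r$, oscillates in the direction $\mathbf e$, and has degrees between $\nu_-\Lambda$ and $\nu_+\Lambda$.

**Theorem 1.** *For every Lipschitz region and every envelope (8), the following hold as $N\to0$.*

*(a) $(Ep_\zeta,p_\zeta)$ is negligible, uniformly on $\{\rho\ge\nu_+\}$.*

*(b) $(Qp_\zeta,p_\zeta)$ is negligible, uniformly on $\{\rho\le\nu_-\}$.*

*(c) If $\nu<\nu_1$, the compression of $E$ to the degrees $l\le\nu\Lambda$ has norm $O(e^{-c\Lambda})$.*

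By eq. (10), part (c) says that the Wiener filter returns every whole-sphere coefficient $s_{lm}$ with $l\le\nu\Lambda$ with mean squared error $O(e^{-c\Lambda}S_l)$. The proof occupies the rest of this section.

### 4.3 Two estimates

The first estimate bounds the signals that can hide below the noise.

**Lemma 2.** *Fix $0<\delta<\tau$ and $\eta>0$. For large $\Lambda$, whenever $\|\xi\|^2+(T\xi,\xi)\le1$, the function $f=\mathsf S^{1/2}\xi$ is holomorphic in $X_\tau$ and satisfies $|f|\le2e^{\Lambda(u+\eta)}$ on $\{y\le\tau-\delta\}$.*

*Proof.* Holomorphy follows from eq. (5). We have $\|Df\|\le e^{-\Lambda}$, and every Sobolev norm of $f$ on $\Omega$ is bounded. On a two-dimensional Lipschitz region,
$$\sup_R|f|\le C_k\|f\|_{L^2(R)}^{1-1/k}\|f\|_{H^k(R)}^{1/k}\qquad(k\ge2)$$
(Adams & Fournier 2003, ch. 5). Hence $|f|\le\frac12e^{\Lambda(\eta-1)}$ on $R$ for large $\Lambda$.

Let $f_1$ be the part of $f$ of degree at most $2\Lambda/\delta$. By eq. (5), $|f_1|\le\Lambda^C$ on $X_\tau$, and $|f-f_1|\le\Lambda^Ce^{-2\Lambda}$ on $\{y\le\tau-\delta\}$. Therefore $\Lambda^{-1}\ln|f_1|-\eta$ belongs to $\mathcal V$ and is at most $u$. Since $u\ge-1$, the claim follows. ∎

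The second estimate replaces the smooth cutoff $\beta$ by an exponentially localized one, in the manner of the Ehrenpreis cutoffs of analytic microlocal analysis. Fix $\nu_-<\mu_-<\mu_+<\nu_+$ with $\operatorname{supp}\beta\subset(\mu_-,\mu_+)$.

**Lemma 3.** *Let $c_l=\beta(l/\Lambda)\lambda(l)$, where $\lambda$ is a product of powers of $\sigma(l)$, $2l+1$ and $n_l$. For every $M$ there is $b>0$ such that, for large $\Lambda$, some polynomial $\Phi(t)=\sum_{\mu_-\Lambda\le l\le\mu_+\Lambda}\Phi_l\,t^l$ satisfies $\max_l|\Phi_l-c_l|=O(\Lambda^{-M})$ and*
$$|\Phi(t)|\le\Lambda^C\max\big(|t|^{\mu_-\Lambda},|t|^{\mu_+\Lambda}\big)\,e^{-b\Lambda\min(1,\,1-\operatorname{Re}t)}\qquad(t\in\mathbb C).\tag{16}$$

*Proof.* Put $\Phi^0=\sum c_lt^l$. By Stirling's expansion, $\lambda$ obeys derivative bounds like those in eq. (8). Summation by parts therefore gives
$$|(1-t)^j\Phi^0(t)|\le C_j\Lambda^{C_0-j}\qquad(|t|\le1),\tag{17}$$
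with $C_0$ independent of $j$. Choose an integer $k\ge C_0+M$ and set
$$J=\big[(2+t+t^{-1})/4\big]^{\lfloor4b\Lambda\rfloor},\qquad\Phi=\Phi^0\,[1-(1-J)^k].$$
For small $b$ the degrees of $\Phi$ lie in the required range.

On $|t|=1$ we have $0\le1-J\le b\Lambda|1-t|^2$. Eq. (17) with $j=2k$ then gives $|\Phi-\Phi^0|=O(\Lambda^{-M})$, which bounds the coefficients. On the same circle,
$$0\le1-(1-J)^k\le kJ\le ke^{-b\Lambda(1-\operatorname{Re}t)}.$$
Apply the maximum principle to $\Phi\,t^{-\lceil\mu_-\Lambda\rceil}e^{b\Lambda(1-t)}$ inside the circle, and to $\Phi\,t^{-\lfloor\mu_+\Lambda\rfloor}e^{b\Lambda(1-1/t)}$ outside it. Since $\operatorname{Re}(1/t)\le\max(0,\operatorname{Re}t)$ for $|t|\ge1$, eq. (16) follows. ∎

### 4.4 What is recovered

Take $\xi$ and $f$ as in Lemma 2. By eq. (6), for $l\le\nu\Lambda$,
$$\|P_l\xi\|\le\Lambda^C\exp\big[\Lambda(\nu\delta-\delta\min\rho_\delta+\eta)\big].$$
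If $\nu<\nu_1$, the exponent is negative once first $\delta$ and then $\eta$ are chosen small. With eq. (11), this proves (c).

For (a), apply Lemma 3 with $\lambda=\sigma^{-1/2}(2l+1)n_l$. Eq. (6) gives
$$(\xi,p_\zeta)=\int_G f(\mathbf z(\zeta',\tau-\delta))\,\Phi\big(e^\delta q(\zeta,\zeta')\big)\,d\zeta'+O(\Lambda^{C_1-M}).\tag{18}$$
Indeed, the formula is exact with $\Phi^0$ in place of $\Phi$. The difference is $\sum(c_l-\Phi_l)\lambda(l)^{-1}(WP_l\xi)(\zeta)$, so $C_1$ does not depend on $M$.

Let $\rho(\zeta)\ge\nu_+$ and fix $\mu'\in(\mu_+,\nu_+)$. By Lemma 1 there is $\varepsilon\in(0,1)$, independent of $\zeta$, such that $\rho_\delta(\zeta')\ge\mu'$ whenever $\delta\le\varepsilon$ and $1-\operatorname{Re}q\le\varepsilon$. For these $\zeta'$, Lemma 2 and eq. (16) bound the integrand by
$$\Lambda^C\exp\big[\Lambda(\eta-(\mu'-\mu_+)\delta)\big].$$
Here we used $|\Phi(t)|\le\Lambda^Ce^{\mu_+\Lambda\delta}$ for $|t|\le e^\delta$, which follows from the bound on the unit circle and the degree of $\Phi$.

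For the other $\zeta'$ we have $1-\operatorname{Re}(e^\delta q)\ge\varepsilon/2$ if $\delta$ is small. Since $u\le0$, the integrand is then at most
$$\Lambda^C\exp\big[\Lambda(\eta+\mu_+\delta-b\varepsilon/2)\big].$$
Choosing first $\delta$ and then $\eta$ small makes both bounds exponentially small. As $M$ is arbitrary, eq. (11) proves (a).

### 4.5 What is lost

To prove (b), we alter the packet very slightly so that it falls below the noise throughout $R$. Let $\rho(\zeta)\le\nu_-$, and put $t(\mathbf z)=e^{-\tau}\bar{\mathbf a}\cdot\mathbf z$. Apply Lemma 3 with $\lambda=\sigma^{1/2}(2l+1)/n_l$. Then $\mathsf S^{1/2}p_\zeta=\Phi^0(t)$, and the polynomial $\varphi=\Phi(t)$ satisfies
$$\|\mathsf S^{-1/2}\varphi-p_\zeta\|=O(\Lambda^{C_1-M}),\tag{19}$$
again with $C_1$ independent of $M$. Extend $u$ to $X$ by setting $u=y/\tau-1$ for $y\ge\tau$. The extension is psh, by eq. (14) and the gluing lemma.

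At the point $\mathbf z(\zeta',y)$, eq. (4) gives
$$|t|\le e^{y-\tau},\qquad1-\operatorname{Re}t\ge1-e^{y-\tau}+2e^{-\tau}\sinh y\,(1-\operatorname{Re}q).$$
The set $\{1-\operatorname{Re}t\le2\varepsilon,\ y\le\tau+\varepsilon\}$ therefore shrinks to $\mathbf z(\zeta,\tau)$ as $\varepsilon\to0$. Since $\nu_-<\mu_-$, Lemma 1 lets us fix $\varepsilon<\frac12$, independently of $\zeta$, so that on this set
$$y>\tau/2,\qquad\text{and}\qquad u\ge\mu_-(y-\tau)\ \text{ wherever }y\le\tau.\tag{20}$$
Let $\chi$ be a smooth cutoff in the variable $1-\operatorname{Re}t$, equal to one below $\varepsilon$ and to zero above $2\varepsilon$. Choose $\tau'\in(\tau,\tau+\varepsilon)$ with $(\mu_++1/\tau)(\tau'-\tau)\le b\varepsilon/4$. Eqs (16) and (20) give, on $X_{\tau'}$,
$$|(1-\chi)\varphi|\le\Lambda^Ce^{-b\varepsilon\Lambda/2},\qquad|\varphi\,\bar\partial\chi|\le\Lambda^Ce^{\Lambda(u-b\varepsilon/2)}.$$
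By eq. (7) with $v=2\Lambda u$, there is a function $g$ with
$$\bar\partial g=\varphi\,\bar\partial\chi,\qquad\int_{X_{\tau'}}|g|^2e^{-2\Lambda u}\le\Lambda^Ce^{-b\varepsilon\Lambda}.\tag{21}$$
Then $f=\chi\varphi-g$ is holomorphic in $X_{\tau'}$. It has two properties.

First, since $u\le b\varepsilon/4$ on $X_{\tau'}$, the holomorphic function $f-\varphi=(\chi-1)\varphi-g$ is exponentially small in $L^2(X_{\tau'})$. It is therefore exponentially small uniformly on $y=(\tau+\tau')/2$. This radius exceeds $\tau$, so eq. (6) gives $\|\mathsf S^{-1/2}(f-\varphi)\|=O(e^{-c\Lambda})$.

Second, $f=-g$ on the open neighborhood $\{y<\tau/2,\ u<-1+b\varepsilon/4\}$ of $R$. Eq. (21) and the mean value inequality give
$$\sup_R|f|^2\le\Lambda^Ce^{-2\Lambda-b\varepsilon\Lambda/2}.$$

Thus $\xi=\mathsf S^{-1/2}f$ has $(T\xi,\xi)=N^{-1}\|Df\|^2=O(e^{-c\Lambda})$ and, by eq. (19), $\|p_\zeta-\xi\|=O(\Lambda^{C_1-M})$. The second identity in eq. (11) proves (b), and completes the proof of Theorem 1. ∎

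We shall use (a) and (b) through the identity
$$\|E^{1/2}BW^*1_U\|_2^2=\int_U(Ep_\zeta,p_\zeta)\,d\zeta\qquad(U\subset G),\tag{22}$$
and the same identity with $Q$ in place of $E$.

## 5 THE FISHER MATRIX

### 5.1 Tapers on the set of frames

Theorem 1 suggests that, at degree $\nu\Lambda$, the data act as a mask on $G$. For a bounded real function $\chi$ on $G$, define the tapering operator, its coupling matrix and its autocorrelation by
$$D_\chi=W^*\chi W,\qquad K^\chi_{lk}=\frac{\|P_kD_\chi P_l\|_2^2}{2l+1},\qquad\gamma_\chi(\theta)=\int_G\chi(\zeta)\chi(\zeta_\theta)\,d\zeta=\sum_jm_je^{ij\theta},\tag{23}$$
with $P_k=0$ for $k<0$. The next lemma is a version of the great-circle averaging principle of Weinstein (1977).

**Lemma 4.** *We have $K^\chi_{l,l+j}\le m_j$, and $\sum_j(m_j-K^\chi_{l,l+j})\to0$ as $l\to\infty$. If $\chi$ is smooth, this sum is $O(1/l)$.*

*Proof.* Write $\chi=\sum\chi_j$, where $\chi_j(\zeta_\theta)=e^{-ij\theta}\chi_j(\zeta)$. Then $m_j=m_{-j}=\int|\chi_j|^2$. By eq. (3), every bounded $\phi$ satisfies
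$$\|\phi WP_l\|_2^2=(2l+1)\int_G|\phi|^2.\tag{24}$$
Frequencies along great circles add, so $P_{l+j}D_\chi P_l=W^*\chi_jWP_l$. Hence
$$(2l+1)(m_j-K^\chi_{l,l+j})=\|(1-WW^*)\chi_jWP_lW^*\|_2^2\ge0.\tag{25}$$
Because $(1-WW^*)W=0$, we may subtract a multiple of $WP_{l+j}W^*\chi_j$ from $\chi_jWP_lW^*$ before dropping the projector. For $j\ge-l/2$ this gives
$$m_j-K^\chi_{l,l+j}\le(2l+1)\iint\big|q^l\chi_j(\zeta)-q^{l+j}\chi_j(\zeta')\big|^2\,d\zeta\,d\zeta'.$$

Suppose that $\chi$ is smooth, and take out the factor $q^{\min(l,l+j)}$. What remains vanishes where $|q|=1$, and has Lipschitz constant $O((1+|j|)^{-2})$. By eq. (1), its squared modulus is $O((1+|j|)^{-4}(1-|q|))$. Since $|q|$ is uniformly distributed, the right side is $O((1+|j|)^{-4}/l)$. The terms with $j<-l/2$ also sum to $O(1/l)$, because $m_j$ decays rapidly.

In general, the sum over $j$ of eq. (25) is $\|(1-WW^*)\chi WP_l\|_2^2$. Eq. (24) then allows us to approximate $\chi$ in $L^2(G)$ by smooth functions. ∎

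### 5.2 The effective sky fraction

Put
$$U_\nu=\{\rho>\nu\},\qquad f_{\rm eff}(\nu)=|U_\nu|,\qquad\gamma_\nu(\theta)=|\{\zeta:\zeta\in U_\nu,\ \zeta_\theta\in U_\nu\}|.\tag{26}$$
The function $\gamma_\nu$ is continuous and even, with maximum $\gamma_\nu(0)=f_{\rm eff}(\nu)$. Call $\nu$ *regular* if $|\{\rho=\nu\}|=0$. All but countably many values are regular.

The Fisher matrix for the parameters $x_k$, evaluated at $x\equiv1$, is
$$F_{lk}=\tfrac12\operatorname{tr}(QP_lQP_k)=\tfrac12\|P_kQP_l\|_2^2.\tag{27}$$
It is $S_lS_k$ times the Fisher matrix of Dahlen & Simons (2008).

**Theorem 2.** *In the setting of Theorem 1, let $l/\Lambda\to\nu>0$ with $\nu$ regular. Then*
$$\sum_j\left|\frac{2F_{l,l+j}}{2l+1}-\frac1{2\pi}\int_{-\pi}^{\pi}\gamma_\nu(\theta)e^{-ij\theta}\,d\theta\right|\to0,\qquad\frac{\operatorname{tr}(QP_l)}{2l+1}\to f_{\rm eff}(\nu).\tag{28}$$

*Proof.* Let $\chi=1_{U_\nu}$. Take $0\le\beta\le1$, equal to one near $\nu$ and supported in $(\nu-\varepsilon,\nu+\varepsilon)$. For large $\Lambda$ we have $BP_l=P_l$, so
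$$QP_l-BD_\chi P_l=QBW^*(1-\chi)WP_l-EBW^*\chi WP_l.$$
By Theorem 1 and eq. (22), the frames with $|\rho-\nu|\ge\varepsilon$ contribute negligibly. By eq. (24), the others contribute at most $2[(2l+1)\,|\{|\rho-\nu|<\varepsilon\}|]^{1/2}$ in Hilbert–Schmidt norm. Lemma 4 also gives
$$\|(1-B)D_\chi P_l\|_2^2\le(2l+1)\sum_{|j|\ge c\Lambda}m_j=o(l).$$
Letting $\varepsilon\to0$, we obtain $\|(Q-D_\chi)P_l\|_2^2=o(l)$. Both claims now follow from the Cauchy–Schwarz inequality, Lemma 4 and the identity $\operatorname{tr}(D_\chi P_l)=(2l+1)|U_\nu|$. ∎

Degrees above $2\Lambda/\tau$ contribute negligibly to $\operatorname{tr}Q$, because $Q\le\mathsf S/N$. Dominated convergence in eq. (28) therefore gives the analogue of the Shannon number:
$$\operatorname{tr}Q\sim\Lambda^2\int_0^\infty2\nu f_{\rm eff}(\nu)\,d\nu=\Lambda^2\int_G\rho^2\,d\zeta.\tag{29}$$

## 6 MINIMAX SPECTRAL ESTIMATION

### 6.1 Thresholds and variance ratio

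The highest scaled degree at which two resolved frames lie a distance $\theta$ apart on a common great circle is
$$\nu_*(\theta)=\max_\zeta\min\{\rho(\zeta),\rho(\zeta_\theta)\}.\tag{30}$$
This function is continuous and even, and $\gamma_\nu(\theta)>0$ exactly when $\nu<\nu_*(\theta)$. Put
$$\nu_w=\min_{\operatorname{supp}\tilde w}\nu_*,\qquad\nu_2=\min_\theta\nu_*(\theta),\qquad\text{so that}\quad0<\nu_1\le\nu_2\le\nu_w\le\nu_3\le1/\tau.$$

**Theorem 3.** *Fix a Lipschitz region, an envelope (8) and a window $w$. Let $N\to0$ and $l/\Lambda\to\nu>0$.*

*(a) If $\nu<\nu_w$ and $\nu$ is regular, then*
$$\frac{2l+1}2\,\mathcal R_l(w)\longrightarrow V=\frac1{2\pi}\int_{\operatorname{supp}\tilde w}\frac{\tilde w(\theta)^2}{\gamma_\nu(\theta)}\,d\theta.\tag{31}$$
*For every $\nu<\nu_w$, regular or not, quadratic estimators achieve a limiting normalized risk at most $V+\varepsilon$, for any $\varepsilon>0$.*

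*(b) If $\nu>\nu_w$, then $\liminf\mathcal R_l(w)>0$. For a single degree and $\nu>\nu_2$, we have $\mathcal R_l\to\frac14$, the risk of the constant estimate $\hat x=\frac12$.*

### 6.2 A quadratic estimator

We Wiener filter, taper on $G$, and then divide by the autocorrelation of the taper. The last step is the device used for ordinary masks by Szapudi et al. (2001) and Chon et al. (2004).

Let $\nu<\nu_w$. Choose a smooth $0\le\chi\le1$ with compact support in $U_\nu$. As $\chi\to1_{U_\nu}$ in $L^2$, we have $\gamma_\chi\to\gamma_\nu$ uniformly, so we may assume $\gamma_\chi>0$ on $\operatorname{supp}\tilde w$. Let $h_j$ be the Fourier coefficients of the smooth function $\tilde h=\tilde w/\gamma_\chi$, taken to be zero off that support. Choose $0\le\beta\le1$, equal to one near $\nu$, with support below the minimum of $\rho$ on $\operatorname{supp}\chi$. The estimator is
$$\hat x=\sum_{|j|\le\sqrt\Lambda}\frac{h_j}{2(l+j)+1}\,\big\|P_{l+j}D_\chi B\hat\xi\big\|^2.\tag{32}$$

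By eqs (10) and (22) and Theorem 1(a), $\langle\|D_\chi B(\hat\xi-\xi)\|^2\rangle$ is negligible, uniformly in $x$. Also $\langle\|B\xi\|^2\rangle=O(\Lambda^2)$, and Gaussian fourth moments are controlled by second moments. Replacing $\hat\xi$ by $\xi$ therefore changes $\hat x$ negligibly in mean square, and we make this replacement.

The convolution of $(h_j)$ with $(m_j)$ is $(w_j)$, and all three sequences decay rapidly. Lemma 4 thus gives, uniformly in $x$,
$$\langle\hat x\rangle=\sum_{|j|\le\sqrt\Lambda}h_j\sum_kK^\chi_{l+j,k}\,\beta(k/\Lambda)^2x_k=\sum_kw_{k-l}\,x_k+O(1/l).\tag{33}$$

For the variance, let $H=\sum_{|j|\le\sqrt\Lambda}h_jP_{l+j}/(2l+2j+1)$. Since $\operatorname{cov}(B\xi)\le1$, the Isserlis identity gives
$$\operatorname{var}\hat x\le2\|\chi WHW^*\chi\|_2^2=2\iint\chi(\zeta)^2\chi(\zeta')^2\Big|\sum_{|j|\le\sqrt\Lambda}h_jq^{l+j}\Big|^2d\zeta\,d\zeta'.$$
The terms with $|j|>j_0$ contribute at most $2(\sum_{|j|>j_0}h_j^2)^{1/2}$ to $\sqrt{2l+1}\,\|\chi WHW^*\chi\|_2$. We may therefore take the limit with $|j|\le j_0$, and let $j_0\to\infty$ afterwards.

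The measures $(2l+1)|q|^{2(l-j_0)}d\zeta'$ are invariant under $\zeta'\mapsto\zeta'_\theta$ and concentrate on $|q|=1$. They converge to the uniform probability measure on the great circle of $\zeta$. Since $\chi^2\le\chi$,
$$\limsup\frac{2l+1}2\sup_x\operatorname{var}\hat x\le\frac1{2\pi}\int\gamma_{\chi^2}\tilde h^2\le\frac1{2\pi}\int_{\operatorname{supp}\tilde w}\frac{\tilde w^2}{\gamma_\chi}.\tag{34}$$
The squared bias is $O(l^{-2})$. Letting $\chi\to1_{U_\nu}$ proves the upper bound in (a).

### 6.3 The lower bound

Suppose that $x_k\ge c$ for all $k$, where $0<c\le1$. Then $\mathsf C_x\ge c\,\mathsf C$. Changing $\sum x_kP_k$ by a bounded operator $H$ changes the covariance by $\dot{\mathsf C}=D\mathsf S^{1/2}H\mathsf S^{1/2}D$, and eq. (9) gives
$$\|\mathsf C_x^{-1/2}\dot{\mathsf C}\,\mathsf C_x^{-1/2}\|_2\le c^{-1}\|Q^{1/2}HQ^{1/2}\|_2.\tag{35}$$

Fix $0<\alpha<\frac12$ and a non-zero, finitely supported real sequence $h$. Consider the family $x_k=1-\alpha+th_{k-l}$, with $|t|\le\alpha/\max|h_j|$. By eq. (35) and Theorem 2, the Fisher information $I(t)$ is at most
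$$(1-2\alpha)^{-2}\sum_{j,j'}h_jh_{j'}F_{l+j,l+j'}=(1-2\alpha)^{-2}\,\frac{2l+1}2\Big[\frac1{2\pi}\int\gamma_\nu|\tilde h|^2+o(1)\Big].$$
The van Trees inequality (Gill & Levit 1995) bounds the Bayes risk for $t$ below by $(\sup I+I_0)^{-1}$. Here $I_0$ is the Fisher information of a fixed smooth prior vanishing at the ends of the interval. Our target is affine in $t$, with slope $\sum w_jh_j$. Letting $\Lambda\to\infty$ and then $\alpha\to0$, we find
$$\liminf\frac{2l+1}2\,\mathcal R_l(w)\ge\Big(\sum_jw_jh_j\Big)^2\Big/\Big(\frac1{2\pi}\int\gamma_\nu|\tilde h|^2\Big).$$
Now let $\tilde h$ tend uniformly to the continuous function $\tilde w/\gamma_\nu$, again taken to be zero off $\operatorname{supp}\tilde w$. The right side tends to $V$, which completes (a).

### 6.4 Beyond the threshold

Marceca et al. (2026) obtain lower bounds by altering a covariance function at separations that do not occur in $R$. We alter the spectrum at separations that do not occur in the resolved region.

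Let $\nu>\nu_w$. By continuity there is $\theta_0$ with $\tilde w(\theta_0)\ne0$ and $\nu_*(\theta_0)<\nu$. Choose $\varepsilon>0$ and a smooth even $\tilde h\ge0$ with $h_0=1$, supported so near $\pm\theta_0$ that $\tilde w$ has one sign and $\nu_*<\nu-\varepsilon$ on its support. Then $|h_j|\le1$ and $\sum w_jh_j\ne0$.

Put $H=\sum_kh_{k-l}P_k$ and $Z=\{\rho\ge\nu-\varepsilon\}$, and take $\beta$ as in the proof of Theorem 2. The kernel of $WBHW^*$ is
$$\frac1{2\pi}\int\tilde h(\theta)e^{il\theta}\sum_k(2k+1)\,\beta(k/\Lambda)\,q(\zeta_\theta,\zeta')^k\,d\theta.$$
If $\zeta,\zeta'\in Z$ and $\theta\in\operatorname{supp}\tilde h$, then $\zeta_\theta\ne\zeta'$ by eq. (30). By compactness $q(\zeta_\theta,\zeta')$ stays away from one, so eq. (17) makes the kernel negligible on $Z\times Z$.

By Theorem 1(b), $\|Q^{1/2}BW^*1_{G\setminus Z}\|_2$ is negligible. So is $\|H-B^3H\|_2$, by the rapid decay of $h_j$. Writing $B^3H=BW^*(WBHW^*)WB$, we conclude that $\|Q^{1/2}HQ^{1/2}\|_2$ is negligible.

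Fix $0<\alpha<1$ and consider the two spectra $x_k^\pm=\frac12(1\pm\alpha h_{k-l})$. By eq. (35), the Kullback–Leibler divergence between the two Gaussian laws of the data tends to zero. Hence so does their total variation distance $\mathrm{TV}$. The targets differ by $\alpha\sum w_jh_j+o(1)$, and the two-point inequality gives
$$\mathcal R_l(w)\ge\tfrac14\Big(\alpha\sum w_jh_j+o(1)\Big)^2(1-\mathrm{TV}).$$
For a single degree the sum equals one. Letting $\alpha\to1$ proves (b), and completes the proof of Theorem 3. ∎

### 6.5 Which bins help

For a single degree the variance ratio is $V=(2\pi)^{-1}\int d\theta/\gamma_\nu$. It equals one for $\nu<\nu_1$, and is at least $1/f_{\rm eff}(\nu)>1$ for $\nu_1<\nu<\nu_2$.

A bin of fixed finite width does not move the threshold $\nu_2$, because its $\tilde w$ is a trigonometric polynomial and has full support. The threshold can be raised by windows with $\tilde w$ supported near $\theta=0$. As that support shrinks, $\nu_w\to\nu_*(0)=\nu_3$, and for $\nu<\nu_3$,
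$$V\Big/\sum_jw_j^2\longrightarrow1/f_{\rm eff}(\nu).\tag{36}$$
In this sense $f_{\rm eff}$ replaces the sky fraction $A/4\pi$.

## 7 CAPS, CUTS AND POLAR GAPS: AN EXAMPLE

### 7.1 Solution in elliptic functions

We consider three axisymmetric regions. Along a meridian, each has gaps of half-width $\Delta$ repeated with period $2\omega$, where $0<\Delta<\omega$.

| Region | $\omega$ | $\Delta$ |
|---|---|---|
| Cap of radius $\Theta$ | $\pi$ | $\pi-\Theta$ |
| Two antipodal caps of radius $\Theta$ | $\pi/2$ | $\pi/2-\Theta$ |
| Belt between two equal polar gaps | $\pi/2$ | radius of a gap |

Let $\mathrm K$ be the complete elliptic integral of the first kind. Define the modulus $k$ of the Jacobi functions, with $k'=\sqrt{1-k^2}$, by $\mathrm K(k')/\mathrm K(k)=\tau/\omega$. Put
$$\kappa=\frac{\mathrm K(k)}\omega,\qquad\rho_0=\frac{\kappa\,\operatorname{dn}\kappa\Delta}{\mathrm K(k'/\operatorname{dn}\kappa\Delta)}.\tag{37}$$

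**Theorem 4.** *For these regions, at a frame tangent to a meridian and at distance $\theta$ from the middle of a gap,*
$$\rho=\rho_0\,\big(1-k^2\operatorname{sn}^2\kappa\Delta\,\operatorname{sn}^2\kappa\theta\big)^{-1/2}.\tag{38}$$
*In all three cases $(2/\pi)\rho_0\le\nu_1\le\rho_0$. For a belt, and for a cap with $\Theta\ge\pi/2$, we have $\nu_1=\rho_0$.*

*Proof.* Let $\Gamma$ be the real axis with the gaps removed. Let $u_\Gamma(\psi)$ be the continuous periodic function on the strip $|y|\le\tau$ that equals $-1$ on $\Gamma$, vanishes on the edges, and is harmonic elsewhere. It is even and subharmonic. If the points of a great circle with $\theta\in\Gamma$ lie in $R$, the maximum principle gives
$$u(\mathbf z(\zeta_\theta,y))\le u_\Gamma(\theta+iy).\tag{39}$$

On a meridian, equality holds. With $\psi$ measured from the pole, evenness gives $u_\Gamma=v(\cos\psi)$, where $v$ is subharmonic on the ellipse $\{\cos\psi:|y|<\tau\}$. The coordinate $z_3=r_3\cosh y+ie_3\sinh y$ maps $X_\tau$ into this ellipse, because $r_3^2+e_3^2\le1$. Thus $v(z_3)\in\mathcal V$, which gives the reverse inequality.

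Now measure $\psi$ from the middle of a gap. The function $\operatorname{sn}^2\kappa\psi$ maps the rectangle $0<\theta<\omega$, $0<y<\tau$ onto the upper half-plane. Hence the principal branch
$$\Psi(\psi)=\big(1-\operatorname{sn}^2\kappa\Delta/\operatorname{sn}^2\kappa\psi\big)^{-1/2}$$
is negative imaginary on the segment $(0,\Delta)$ and positive on the rest of the boundary, apart from the endpoints of that segment. The imaginary part of its primitive is constant on the top side and on $(\Delta,\omega)$, and has zero normal derivative on the remaining boundary. Therefore $(\partial_y+i\partial_\theta)u_\Gamma$ is a positive multiple of $\Psi$.

The multiple is fixed by the unit rise of $u_\Gamma$ along $\theta=\omega$. Using $\operatorname{sn}(\mathrm K(k)+i\kappa y)=1/\operatorname{dn}(\kappa y,k')$ and substituting $t=\operatorname{sc}(\kappa y,k')$, we obtain
$$\int_0^\tau\Psi(\omega+iy)\,dy=\frac1\kappa\int_0^\infty\frac{dt}{\sqrt{(1+k^2t^2)(\operatorname{cn}^2\kappa\Delta+t^2\operatorname{dn}^2\kappa\Delta)}}=\frac1{\rho_0}.$$
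On the top side $\operatorname{sn}\kappa\psi=1/(k\operatorname{sn}\kappa\theta)$. This gives eq. (38), and hence $\nu_1\le\rho_0$.

On the real axis $u_\Gamma$ is largest at $\psi=0$. Moreover $\Psi(iy)\ge\operatorname{sn}(\kappa y,k')\ge\sin(\pi y/2\tau)$, by concavity of the Jacobi amplitude. Therefore
$$u_0=\rho_0\int_0^\tau\Psi(iy)\,dy\ge2\tau\rho_0/\pi,$$
and Lemma 1 gives the lower bound on $\nu_1$.

Finally, for a belt or a cap with $\Theta\ge\pi/2$, each gap is a cap of radius $\Delta\le\pi/2$. A great circle meets it in an arc of half-length at most $\Delta$, and for a belt the two arcs are antipodal. Eq. (39) then applies to every great circle, with a suitable origin, and gives $\rho\ge\rho_0$ everywhere. ∎

### 7.2 Limiting cases

**Low altitude over a small polar gap.** If $\tau\to0$ with $\Delta/\tau$ fixed, eq. (37) gives
$$\tau\nu_1\longrightarrow\operatorname{sech}\big(\pi\Delta/2\tau\big).\tag{40}$$
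What matters is the ratio of gap radius to altitude. When $\Delta=\tau$, only the lowest 40 per cent of the degrees above the noise are recovered in full, although the area of the gaps tends to zero. A belt contains the equator, along which $\rho=1/\tau$, so here $\nu_1<\nu_2=\nu_3=1/\tau$.

**A small cap.** Fix $\tau$ and let $\Theta\to0$. Since $k'/\operatorname{dn}\kappa\Delta=\operatorname{dn}\kappa\Theta$,
$$\rho_0\sim\kappa k'/\ln(1/\Theta).\tag{41}$$
The threshold for whole-sphere accuracy thus falls only logarithmically with the size of the region.

**Slow spectral decay.** Fix a cap and let $\tau\to0$. At its center and at its antipode, every direction is meridional. Eq. (38) gives $\tau\rho=\mathrm K(k')/\mathrm K(\operatorname{dn}\kappa\Theta)\to1$ at the center, and $\tau\rho\le\operatorname{dn}\kappa\Delta\to0$ at the antipode. Because $\rho$ increases with the region, comparison with caps shows that, for any $R$, $\tau\rho$ tends to one over the interior and to zero over the exterior. Hence
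$$f_{\rm eff}(\lambda/\tau)\longrightarrow A/4\pi\qquad(0<\lambda<1),\tag{42}$$
and the ordinary sky fraction is recovered.

For a cap with $\Theta<\pi/2$, one of any two antipodal points lies at least $\pi/2-\Theta$ from $R$. The same comparison then gives $\tau\nu_2\to0$ and $\tau\nu_3\to1$. So the second and third thresholds can also differ.

## 8 OVERVIEW AND CONCLUSION

For a Gaussian isotropic signal with spectrum below an envelope (8), observed in small white noise on a Lipschitz region, the data at degree $\nu\Lambda$ act as the mask $\{\rho>\nu\}$ on the set of frames. For regular $\nu>0$, the consequences are as follows.

| Range | Minimax risk for $x_l$ | What can be estimated |
|---|---|---|
| $\nu<\nu_1$ | $\sim\dfrac2{2l+1}$ | Every coefficient $s_{lm}$ |
| $\nu_1<\nu<\nu_2$ | $\sim\dfrac2{2l+1}\cdot\dfrac1{2\pi}\displaystyle\int_{-\pi}^\pi\frac{d\theta}{\gamma_\nu(\theta)}$ | Each spectral value |
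| $\nu_2<\nu<\nu_3$ | $\to\frac14$ | Averages whose window has $\nu_w>\nu$ |
| $\nu>\nu_3$ | $\to\frac14$ | No fixed-window average |

Nearly complete coverage is therefore not needed for degree-by-degree estimation in this regime. The estimator (32) requires one Wiener filter and no non-linear iteration.

These are limiting statements in the slowly growing parameter $\ln(1/N)$, for continuously sampled data with known white noise. When $\tau$ is small and the gaps are wide, $\nu_1$ is very small, so the first range may contain few degrees at realistic noise levels. We have not determined the exact risk at $\nu=\nu_w$ or at non-regular $\nu<\nu_w$. For double caps, and for caps smaller than a hemisphere, $\nu_1$ has been evaluated only to within a factor $\pi/2$.

## REFERENCES

Adams, R. A. & Fournier, J. J. F., 2003. *Sobolev Spaces*, 2nd edn, Academic Press.

Bandtlow, O. F. & Nivoche, S., 2022. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, *J. Eur. Math. Soc.*, 24; arXiv:1906.00918.

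Bargmann, V. & Todorov, I. T., 1977. Spaces of analytic functions on a complex cone as carriers for the symmetric tensor representations of SO(n), *J. Math. Phys.*, 18.

Chon, G., Challinor, A., Prunet, S., Hivon, E. & Szapudi, I., 2004. Fast estimation of polarization power spectra using correlation functions, *Mon. Not. R. Astron. Soc.*, 350.

Dahlen, F. A. & Simons, F. J., 2008. Spectral estimation on a sphere in geophysics and cosmology, *Geophys. J. Int.*, 174; arXiv:0705.3083.

Demailly, J.-P., 1982. Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète, *Ann. Sci. École Norm. Sup.*, 15.

Demanet, L. & Townsend, A., 2019. Stable extrapolation of analytic functions, *Found. Comput. Math.*, 19.

Finski, S., 2025. Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry, arXiv:2502.01554.

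Gill, R. D. & Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, 1.

Guillemin, V. & Stenzel, M., 1991. Grauert tubes and the homogeneous Monge–Ampère equation, *J. Differential Geom.*, 34.

Hivon, E. et al., 2002. MASTER of the cosmic microwave background anisotropy power spectrum, *Astrophys. J.*, 567.

Hörmander, L., 1965. $L^2$ estimates and existence theorems for the $\bar\partial$ operator, *Acta Math.*, 113.

Klimek, M., 1991. *Pluripotential Theory*, Oxford University Press.

Knox, L., 1995. Determination of inflationary observables by cosmic microwave background anisotropy experiments, *Phys. Rev. D*, 52.

Konopliv, A. S., Banerdt, W. B. & Sjogren, W. L., 1999. Venus gravity: 180th degree and order model, *Icarus*, 139.

Marceca, F., Romero, J. L. & Speckbacher, M., 2026. Sample rates for covariance estimation on the sphere, arXiv:2612.37746.

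Nivoche, S., 2004. Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy, *Invent. Math.*, 158.

Simons, F. J. & Dahlen, F. A., 2006. Spherical Slepian functions and the polar gap in geodesy, *Geophys. J. Int.*, 166.

Szapudi, I., Prunet, S., Pogosyan, D., Szalay, A. S. & Bond, J. R., 2001. Fast cosmic microwave background analyses via correlation functions, *Astrophys. J.*, 548.

Tegmark, M., 1997. How to measure CMB power spectra without losing information, *Phys. Rev. D*, 55.

Weinstein, A., 1977. Asymptotics of eigenvalue clusters for the Laplacian plus a potential, *Duke Math. J.*, 44.

Wieczorek, M. A. & Simons, F. J., 2007. Minimum-variance multitaper spectral estimation on the sphere, *J. Fourier Anal. Appl.*, 13.
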